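# Patience and the Depth of Learning Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent with a correct model can settle on an inferior action, and patience is the standard remedy. We determine when the remedy works at a given true parameter of an analytic model. Playing an action shifts belief toward the simplest explanations of its outcomes, and these may advise against experimenting. We measure this force by the *depth* of the action, a prior-free quantity built from local learning coefficients. If the depth is below one, a patient agent abandons the action, even after inheriting a sample as long as her horizon. If it is above one, some such sample makes her keep it. With two actions we also treat agents who start from a fixed prior. Positive depth can trap an agent with any given discount factor, sometimes although she tries the better action infinitely often. A refined depth above one traps all discount factors at once, and for two-armed Bernoulli bandits this threshold is exact.

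## 1 Introduction

### 1.1 Motivation and Overview

Does a patient Bayesian agent with a correct model earn the full-information payoff? On average over her prior, she does (Aghion et al., 1991). At a given true parameter, Fudenberg and He (2026) prove that she does when her prior is comparable to a product of Dirichlet distributions, and they show by example that full support is not enough. Neither result settles the question for a given structured model, such as a mixture or a neural network. In such models the outcomes of one action bear on the others, and natural true parameters, such as an absent type or a dormant hidden unit, lie in null sets.

Jin (2026) identifies a force at work in these models. Among the parameters that fit an action's outcomes equally well, the posterior moves at a polynomial rate toward those with the smallest local learning coefficient. An action that is eventually played forever must therefore be a *singular equilibrium*, a best reply to a belief on those parameters. This conclusion concerns a fixed discount factor and paths on which experimentation stops. It leaves open which singular equilibria survive patience, and what the agent earns when her actions cycle.

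We address both questions through one number. The *depth* $\Gamma(a)$ of an inferior action $a$ is the fastest polynomial rate at which true data can make the alternatives to $a$ look unpromising while $a$ is being played. Theorem 1 makes it computable by giving the exact exponent of the posterior under any sampling rule. The other results show that zero and one are the critical depths.

| Depth | Behavior |
|---|---|
| $\Gamma(a)<0$ | With two actions, even a myopic agent almost surely plays $a$ with frequency zero (Theorem 3). |
| $0<\Gamma(a)<1$ | With two actions, each fixed discount factor can be trapped (Theorem 3). With any number of actions, patience removes the loss (Theorem 2). |
| $\Gamma(a)>1$ | Patience fails after a suitable inherited sample (Theorem 2). With two actions it can also fail with no inherited data (Theorem 4). |

Two consequences stand out. First, singular equilibrium does not predict long-run payoffs. We give a one-parameter example whose only singular equilibrium is the optimal action, and in which that action identifies the parameter. With positive probability the agent plays it infinitely often, plays it with frequency zero, and becomes certain that the true parameter is false.

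Second, an arbitrarily patient agent may postpone a cheap experiment forever. Waiting is valuable if her current action might show that the experiment is unnecessary. At a singular true parameter that question is never resolved. For two-armed Bernoulli bandits, with any analytic dependence between the arms, Theorem 4 identifies exactly when this happens, apart from borderline cases.

### 1.2 Related Literature

**Patient learning.** Rothschild (1974) and Easley and Kiefer (1988) study incomplete learning at a fixed discount factor. Fudenberg and Levine (1993) and Fudenberg and He (2026) study the patient limit, and Lattimore (2016) bounds the frequentist regret of Bayesian policies with Gaussian arms. Fudenberg and He are closest to us. Their positive result is uniform in the true parameter, whereas ours are pointwise. Their bandit counterexample uses a prior with an atom. A second counterexample, in a game, uses correlation that increasingly discourages experimentation. We give thresholds that separate success from failure model by model. Our proof of Theorem 2 uses a comparison with a test-then-commit policy, as in Fudenberg and Levine, and a division of play into epochs, as in Fudenberg and He.

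**Singular learning theory.** Watanabe (2009) derives posterior asymptotics for i.i.d. data by resolving singularities. Jin (2026) turns them into an equilibrium refinement. Theorem 1 applies Watanabe's method to several sample sizes that grow at different rates. Our construction of priors that lead into a trap adapts Jin's stability argument.

**Frequencies and rare experiments.** Esponda, Pouzo, and Yamamoto (2021) describe misspecified learning through action frequencies. Here the decisive actions have frequency zero. Divergences weighted by logarithmic sample sizes are familiar from Lai and Robbins (1985) and Graves and Lai (1997), and Lai and Wei (1982) find a logarithmic boundary for the consistency of least squares. Slivkins, Xu, and Zuo (2025) characterize the failure of a greedy frequentist rule in finite models. Honda and Takemura (2014) show that the regret of Thompson sampling depends on an exponent of the prior. Our waiting argument uses a test of power one (Robbins, 1970).

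## 2 Model

In each period the agent chooses an action $a$ from a finite set $A$, observes an outcome $y$ in a finite set $Y_a$, and earns $u(a,y)$. We rescale utility to lie in $[0,1]$. She believes that outcomes have law $Q^a_\theta$ for an unknown $\theta\in\Theta$.

**Assumption 1.**

1. $\Theta\subset\mathbb R^d$ is compact and convex, has nonempty interior, and is defined by finitely many analytic inequalities.
2. Each $Q^a_\theta(y)$, $y\in Y_a$, is strictly positive and real analytic on a connected neighborhood of $\Theta$. No map $\theta\mapsto Q^a_\theta$ is constant.
3. The prior $\mu_0$ has a smooth, strictly positive density.
4. Outcomes are drawn from $P^a=Q^a_{\theta_*}$ for some $\theta_*\in\Theta$ at which exactly one action is optimal.

A *prior* always means one that satisfies part 3. Let $K^a(\theta):=D_{KL}(P^a\|Q^a_\theta)$ and $\Theta^*(a):=\{K^a=0\}$. Write $\bar u(a,\theta)$ for the expected payoff and $r(a,\theta):=\max_b\bar u(b,\theta)-\bar u(a,\theta)$ for the loss. For $g\in\mathbb R$, let

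$$U_g(a):=\{\theta\in\Theta:\bar u(a,\theta)>\bar u(b,\theta)+g\text{ for all }b\ne a\},\qquad U(a):=U_0(a).$$

The agent has discount factor $\beta\in[0,1)$ and **horizon** $T:=1/(1-\beta)$. The regret of a policy $\pi$ is

$$R(\pi,\theta):=\mathbb E_\theta\sum_{s\ge1}\beta^{s-1}r(a_s,\theta)\le T.$$

A policy is **optimal** if, after every history, its continuation minimizes posterior expected regret.

For counts $n=(n_i)_{i\in A}$, let $\mu_n$ be the posterior after $n_i$ observations of each action $i$. The agent may inherit a **record**, a vector of counts whose outcomes are drawn from the true distributions before she starts. She has no record unless we say otherwise. The **discounted frequency** of $a$ is

$$f_T(a):=\frac1T\,\mathbb E_{\theta_*}\sum_{s\ge1}\beta^{s-1}\mathbf 1\{a_s=a\}.$$

Her normalized payoff tends to the full-information payoff exactly when $f_T(a)\to0$ for every inferior $a$.

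## 3 Experience and Depth

### 3.1 Beliefs under Arbitrary Sampling

**Definition 1 (Profile).** A **profile** is a pair $\omega=(\alpha,x)\in[0,1]^A\times[0,\infty]^A$ with $x_i=\infty$ whenever $\alpha_i>0$. A sequence of counts $n$ has profile $\omega$ at scale $t\to\infty$ if $\max_i n_i\le t$ and, for every $i$,

$$\frac{\log(1+n_i)}{\log t}\to\alpha_i,\qquad \frac{n_i}{\log t}\to x_i.$$

Every sequence with $\max_i n_i\le t\to\infty$ has a subsequence with a profile.

We evaluate the posterior on subanalytic sets. Bounded subanalytic sets include those defined by analytic inequalities, and the class is closed under finite unions, differences, and projections. Every set to which we apply Theorem 1 is built in this way.

**Definition 2 (Cost).** For subanalytic $S\subseteq\Theta$, let

$$\lambda_S(\theta\mid\alpha):=\lim_{\rho\downarrow0}\liminf_{\epsilon\downarrow0}\frac{\log\operatorname{Leb}\{\theta'\in S\cap B(\theta,\rho):K^i(\theta')\le\epsilon^{\alpha_i}\text{ whenever }\alpha_i>0\}}{\log\epsilon}.$$

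The **cost** of $S$ at $\omega$ is

$$J_\omega(S):=\min_{\theta\in\Theta}\Big\{\lambda_S(\theta\mid\alpha)+\sum_i x_iK^i(\theta)\Big\}\in[0,\infty],$$

with $\infty\cdot0:=0$.

The minimum is attained because the function in braces is lower semicontinuous. When $\alpha$ is the unit vector of action $a$, we write $\lambda_S(\theta\mid a)$. For $S=\Theta$ this is the local learning coefficient of Jin (2026). If $S$ contains a neighborhood of $\theta_*$ in $\Theta$, then $J_\omega(S)\le d/2$, because $K^i(\theta)\le C\|\theta-\theta_*\|^2$.

**Theorem 1 (Posterior exponents).** *Almost surely, for every subanalytic $S\subseteq\Theta$ and every sequence of counts with profile $\omega$ at scale $t$,*

$$-\frac{\log\mu_n(S)}{\log t}\to J_\omega(S)-J_\omega(\Theta).$$

*Proof.* See Appendix A.1. ∎

The null set does not depend on the sequence of counts, so the theorem covers every policy.

### 3.2 Depth

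From now on we exclude knife-edge payoffs.

**Assumption 2.** For every action $a$ and every profile with $\max_i\alpha_i=1$, the map $g\mapsto J_\omega(U_g(a))\in[0,\infty]$ is continuous at $0$.

This holds after almost every perturbation of utility by action-specific constants (Lemma A.1).

**Definition 3 (Depth).** The **depth** of an inferior action $a$ is

$$\Gamma(a):=\sup_{\omega:\,\alpha_a=1}\Big\{\min_{b\ne a}J_\omega(U(b))-J_\omega(U(a))\Big\}.$$

The depth does not depend on the prior or on the discount factor.

With two actions it is a supremum over one variable. For $\{i,j\}=A$ and $x\in[0,\infty)$, let

$$J^i_x(S):=\min_{\theta\in\Theta^*(i)}\{\lambda_S(\theta\mid i)+xK^j(\theta)\},\qquad \gamma_i(x):=J^i_x(U(j))-J^i_x(U(i)).$$

Profiles with $x_i=x_j=\infty$ contribute $-\infty$ to the depth, so $\Gamma(a)=\sup_{x\ge0}\gamma_a(x)$.

**Intuition 1.** After $t$ plays of $a$ and $x\log t$ plays of $b$, a parameter that fits $a$ has weight about $t^{-\lambda-xK^b}$. Complexity and poor fit to the experiments are penalized on the same scale. Singular equilibrium looks only at $x=0$. The depth looks at the value of $x$ most favorable to $a$.

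## 4 Traps and Patience

### 4.1 The Threshold for Patience

**Theorem 2 (Threshold).** *Fix any prior and any inferior action $a$. Consider records with at most $T$ observations of each action.*

1. *If $\Gamma(a)<1$, then $f_T(a)\to0$ as $T\to\infty$, uniformly over these records and over optimal policies.*
2. *If $\Gamma(a)>1$, there are such records for which $f_T(a)\to1$ under every optimal policy.*

*Proof.* See Appendix A.3. ∎

Part 1 includes the agent with no record. In part 2 only the sample sizes are chosen, and the outcomes are honest draws.

**Intuition 2.** Finding a better action takes logarithmically many experiments and pays off for about $T$ periods. After $T$ observations of $a$, the agent's probability that a better action exists can fall to $T^{-\Gamma(a)}$. The search is then worth $T^{1-\Gamma(a)}$.

### 4.2 Fixed Patience

For the rest of this section, $A=\{a,b\}$ and $b$ is optimal at $\theta_*$. Write $J_x:=J^a_x$, and let $n_i(t)$ count the plays of $i$ in the first $t$ periods.

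**Definition 4 (Trap).** Action $a$ is a **trap** for a set $\mathcal B$ of discount factors if, for every $\epsilon>0$, there are a prior and a constant $C$ such that

$$\mathbb P\big(n_b(t)\le C\log(t+1)\text{ for all }t\big)\ge1-\epsilon \tag{4.1}$$

for every $\beta\in\mathcal B$ and every optimal policy.

**Theorem 3 (Fixed patience).** *Fix $\beta$.*

1. *For every prior and optimal policy, almost surely one action $j$ satisfies $n_j(t)=O(\log t)$. If $i$ is the other action, every limit point $x$ of $n_j(t)/\log t$ satisfies $\gamma_i(x)\ge0$, with equality if $x>0$. The ratio converges unless $\gamma_i$ vanishes on an interval.*
2. *If $\Gamma(a)<0$, then $n_a(t)=O(\log t)$ almost surely, for every prior and optimal policy.*
3. *If $\Gamma(a)>0$, then $a$ is a trap for $\{\beta\}$.*

*Proof.* See Appendices A.4 and A.5. ∎

Part 1 describes the kind of cycle that Jin (2026) finds under correct specification. One action takes almost all of the time. The other recurs at a logarithmic rate that equates the costs of justifying the two actions.

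### 4.3 Fixed Priors

An agent with no record can experiment before her data discourage her. Whether she does depends on what $a$ alone might teach her. Write $q(\theta):=Q^a_\theta$ and $p:=P^a$. For $g>0$, define

$$S_g:=\{\theta\in\Theta:q(\theta)\notin q(U_g(b))\},$$

$$V_g:=\{\theta\in U_g(a):\|q(\theta)-q(\theta')\|\ge g\|q(\theta')-p\|\text{ for all }\theta'\in U(b)\}.$$

On $S_g$, knowing the law of the outcomes of $a$ would rule out an advantage for $b$ larger than $g$. On $V_g$, that law departs from $p$ in a direction separated from those of the parameters that favor $b$. The **upper** and **lower patient depths** are

$$\overline\Gamma:=\inf_{g>0}\sup_{x\ge0}\{J_x(U(b))-J_x(S_g)\},\qquad \underline\Gamma:=\sup_{g>0}\sup_{x\ge0}\{J_x(U(b))-J_x(V_g)\}.$$

Each $V_g$ is contained in each $S_{g'}$ up to the null set $\Theta^*(a)$, so $\underline\Gamma\le\overline\Gamma$.

When $a$ has two outcomes, identify $q$ and $p$ with success probabilities and let $\Theta^\pm:=\{\pm(q-p)>0\}$. Let $g^\pm$ be the maximum of $\bar u(b,\cdot)-\bar u(a,\cdot)$ on $\overline{\Theta^\pm}\cap\Theta^*(a)$, or $-\infty$ if this set is empty.

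**Theorem 4 (Fixed priors).**

1. *If $\overline\Gamma<1$, then $f_T(a)\to0$ as $T\to\infty$ for every prior, uniformly over optimal policies.*
2. *If $\underline\Gamma>1$, then $a$ is a trap for the whole interval $[0,1)$.*
3. *Suppose $a$ has two outcomes and $g^+,g^-\ne0$. Let $S$ be the union of the sets $\Theta^\pm$ with $g^\pm<0$. Then*
$$\underline\Gamma=\overline\Gamma=\sup_{x\ge0}\{J_x(U(b))-J_x(S)\}.$$

*Proof.* See Appendices A.5 and A.6. ∎

The condition $g^\pm\ne0$ excludes at most two values of a fixed cost attached to $b$.

Traps need not rely on a specially chosen prior. Call $b$ **revealing** if $Q^b_\theta=Q^b_{\theta'}$ implies $Q^a_\theta=Q^a_{\theta'}$.

**Proposition 1 (Every prior).** *Suppose $b$ is revealing. In Theorem 3(3) and Theorem 4(2), for every prior there are $C$ and $\epsilon<1$ such that (4.1) holds for all the stated discount factors and all optimal policies.*

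*Proof.* See Appendix A.5. ∎

**Intuition 3.** After $t$ plays of $a$, the agent can separate most of $V_g$ from $U(b)$ by playing $a$ about $t$ more times. Waiting costs about $t\mu(U(b))$, however patient she is, and it saves an experiment with probability about $\mu(V_g)$. If the odds of $U(b)$ against $V_g$ fall faster than $1/t$, she waits. At the true parameter she faces the same comparison at every later date.

## 5 Applications

In each example, every tie in $\Theta^*(a)\cup\Theta^*(b)$ is a limit of points of the same set, with the same learning coefficient, at which either action is strictly better. Assumption 2 then follows from Lemma A.1.

### 5.1 Infinitely Many Experiments without Learning

**Example 1.** Outcomes are binary and utility equals the outcome. Let $\Theta=[0.1,0.95]$, $\theta_*=0.6$, and

$$Q^b_\theta(1)=\theta,\qquad Q^a_\theta(1)=\tfrac12+(\theta-0.6)(\theta-0.4)^2(\theta-0.9)^3.$$

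Three parameters fit $a$: the truth, a pessimistic value $0.4$, and an optimistic value $0.9$. Their learning coefficients are $1/2$, $1/4$, and $1/6$. The simplest favors $b$, so $b$ is the only singular equilibrium.

With $k_1:=K^b(0.4)\approx0.081$ and $k_2:=K^b(0.9)\approx0.311$,

$$\gamma_a(x)=\min\{\tfrac12,\tfrac16+k_2x\}-\tfrac14-k_1x.$$

This is positive exactly between $x^*=1/(12(k_2-k_1))\approx0.36$ and $1/(4k_1)\approx3.08$, and $\Gamma(a)\approx0.16$.

Action $b$ is revealing. Apply the proof of Proposition 1 with $x=1$, and then Theorem 3(1). For every prior and every $\beta$, with positive probability $n_b(t)\sim x^*\log t$. On this event the posterior probability of a small neighborhood of the truth tends to zero, by Theorem 1.

Playing $a$ keeps reviving the optimistic explanation, and experiments keep refuting it in favor of the pessimistic one. Each round of experiments ends before the more complex truth can compete. Since $\Gamma(a)<1$, the loss vanishes in the patient limit.

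### 5.2 Neural Networks

**Example 2.** We adapt the lending example of Jin (2026). Under $a$, a bank lends to $k$ familiar types of applicant. Under $b$, it pays $\kappa>0$ and also lends to a new type $k+1$. The applicant's type $i$ and score $z\in\{1,2\}$ are independent, uniform, and observed. The bank earns one upon repayment, whose probability it models by

$$\tfrac12+\tfrac14F_i(z),\qquad F_i(z)=v\tanh(w_iz),\qquad (v,w)\in[-1,1]^{k+2}.$$

In truth $v=w_{k+1}=1$ and $w_1=\dots=w_k=0$, so the hidden unit responds only to the new type. Take $\kappa$ small enough that $b$ is optimal.

We have $K^a\asymp v^2(w_1^2+\dots+w_k^2)$, and $|v|\ge\kappa$ on $U(b)$. Hence $J_x(U(b))=k/2$ for all $x$. The smallest learning coefficient is $1/2$, and it is attained on $\{v=0\}\subseteq U(a)$. Thus $\Gamma(a)=(k-1)/2$.

To bound $\underline\Gamma$, let $F=(F_i(z))_{i\le k,\,z\le 2}$, so that $\|q-p\|\asymp\|F\|$, and let $\Psi(F):=2F_1(1)-F_1(2)$. On $V:=\{|v|\le\delta,\ w_1\ge1/2\}$ we have $|\Psi(F)|\ge c\|F\|$. On $U(b)$ we have $|\Psi(F')|\le C\|F'\|^3$. There are two cases.

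- If $\|F'\|\ge2\|F\|$, then $\|F-F'\|\ge\|F'\|/2$.
- Otherwise, for small $\delta$, $|\Psi(F-F')|\ge c\|F\|/2\ge c\|F'\|/4$.

So $V\subseteq V_g$ for small $g$. Since $J_0(V)=1/2$, we get $\underline\Gamma\ge(k-1)/2$.

With at most two familiar types, a patient bank therefore earns the full-information payoff from every prior. With four or more, it fails to do so from every prior, although $b$ reveals every repayment probability.

### 5.3 Equal Depths, Different Outcomes

**Example 3.** Outcomes are binary and utility equals the outcome. Let $k\ge2$, $\theta=(s,\phi)\in[\underline s,1]\times[-1,1]^k$, $\theta_*=(1,0)$, and

$$Q^a_\theta(1)=\frac12-\frac{s\|\phi\|^2}{4k},\qquad Q^b_\theta(1)=\frac{2+s}5.$$

The learning coefficient is $k/4$ at the truth and $1/2$ on $\{s=0\}$. So $\Gamma(a)=k/4-1/2$ both for $\underline s=0$ and for $\underline s=-1$.

If $\underline s=0$, then $\Theta^+$ is empty and $g^->0$. Hence $\overline\Gamma=-\infty$, and patience works from every prior, for every $k$.

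If $\underline s=-1$, then $g^+=-1/10$ and $\underline\Gamma=k/4-1/2$. For $k\ge7$, action $a$ traps all discount factors. The agent now thinks that $a$ might prove better than $1/2$, which would make experiments unnecessary, and she waits to find out.

## 6 Concluding Remarks

Learning coefficients decide whether patience leads to the full-information payoff, and the critical depth is one. Several cases remain open. We do not treat depths exactly equal to a threshold, where logarithmic factors should matter. For agents with no record, our characterization is complete only when the two patient depths agree, as they do for Bernoulli bandits. With more outcomes, tangencies between $q(S_g)$ and $q(U(b))$ may separate them. With more than two actions and no record, we have only the sufficient condition in Theorem 2(1). Finally, all our results assume correct specification.

## A Proofs

Draw in advance an i.i.d. sequence of outcomes for each action, and let the $k$-th observation of that action be the $k$-th entry. This defines $\mu_n$ for all $n$ at once. Given any history, the unused entries are again i.i.d.

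Constants $c,C>0$ may change from line to line. Since probabilities are bounded away from zero,

$$K^i(\theta)\asymp\|Q^i_\theta-P^i\|^2\asymp\max_y\log^2\big(P^i(y)/Q^i_\theta(y)\big). \tag{A.1}$$

We use three published results.

**(F1)** (Bierstone and Milman, 1988; van den Dries and Miller, 1996.) A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension. The fibers of an analytic map on a compact subanalytic set have boundedly many connected components. A nonempty bounded subanalytic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$.

**(F2)** (Hironaka, 1964; Watanabe, 2009, Chapter 2.) Take finitely many analytic functions near a point of $\mathbb R^d$, none identically zero. There is a proper analytic map from a $d$-manifold onto a neighborhood of the point under which each function, and the Jacobian determinant, is locally a monomial times a nonvanishing analytic function.

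**(F3)** (Comte, Lion, and Rolin, 2000.) For a bounded subanalytic family $(X_\eta)$, $\operatorname{Leb}(X_\eta)$ is a polynomial in subanalytic functions of $\eta$ and their logarithms. By Puiseux expansion, if it tends to zero as $\eta\downarrow0$, it is $O(\eta^c)$ for some $c>0$.

### A.1 Proof of Theorem 1

Let $\ell_n(\theta)$ be the log-likelihood ratio of $\theta_*$ to $\theta$, and let

$$Z_n(S):=\int_Se^{-\ell_n}d\mu_0,\qquad \bar Z_n(S):=\int_Se^{-\sum_in_iK^i}d\theta.$$

*Step 1: Removing the noise.* The law of the iterated logarithm for the outcome counts, (A.1), and the AM-GM inequality give an almost surely finite $\Xi$ with

$$\Big|\ell_n(\theta)-\sum_in_iK^i(\theta)\Big|\le\eta\sum_in_iK^i(\theta)+\frac{\Xi}{\eta}\log\log t \tag{A.2}$$

for all $\theta$, all $\eta\in(0,1)$, and all $t\ge\max\{16,\max_in_i\}$. Take $\eta=(\log t)^{-1/2}$. Up to factors $t^{o(1)}$, $Z_n(S)$ then lies between $\bar Z_{(1+\eta)n}(S)$ and $\bar Z_{(1-\eta)n}(S)$. It therefore suffices to prove

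$$-\log\bar Z_n(S)/\log t\to J_\omega(S) \tag{A.3}$$

for real vectors $n$ with the limits in Definition 1.

*Step 2: Charts.* If $S$ is null, both sides are infinite. Otherwise apply (F1) to the closure of the interior of $S$, which differs from $S$ by a null set. Discard the components of the manifold on which the Jacobian vanishes identically. Apply (F2) to the Jacobian and the pullbacks of the $K^i$, and split coordinate boxes into orthants.

This gives finitely many analytic maps $\varphi:[0,1]^d\to\Theta$ whose images have union $S$ up to a null set. For each of them,

$$|\det D\varphi(z)|\asymp z^h,\qquad K^i(\varphi(z))\asymp z^{k_i},$$

with $h,k_i\in\mathbb Z_+^d$. By (F1), almost every point has boundedly many preimages. The area formula gives $\int_SF\,d\theta\asymp\sum_\varphi\int F(\varphi(z))z^hdz$ for all Borel $F\ge0$.

*Step 3: Local exponents.* Fix a chart and a point $z^0$ in it. Define

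$$\Lambda(z^0):=\min\big\{\langle h+\mathbf 1,v\rangle:\ v\ge0,\ v_l=0\text{ if }z^0_l>0,\ \langle k_i,v\rangle\ge\alpha_i\text{ for all }i\big\},$$

with $\min\emptyset=\infty$. Consider the contribution to $\bar Z_n(S)$ of a small box around $z^0$. If $K^i(\varphi(z^0))>0$ for some $i$ with $x_i=\infty$, this contribution is smaller than every power of $t$.

Suppose not. The actions with $x_i<\infty$ contribute the exponent $\sum x_iK^i(\varphi(z^0))$, up to an error that vanishes as the box shrinks. For the other actions, substitute $z_l=t^{-v_l}$ in the coordinates that vanish at $z^0$. The measure becomes $t^{-\langle h+\mathbf 1,v\rangle+o(1)}dv$, and the integrand becomes

$$\exp\Big(-\sum_{i:\,x_i=\infty}t^{\alpha_i-\langle k_i,v\rangle+o(1)}\Big).$$

The integrand tends to one where these constraints all hold with slack $\epsilon$. It is smaller than every power of $t$ where one of them fails by $\epsilon$. Each of these $k_i$ has a positive entry in a vanishing coordinate. So adding $\epsilon$ to those coordinates of $v$ raises each $\langle k_i,v\rangle$ by at least $\epsilon$, and raises the objective by $O(\epsilon)$. The integral is therefore $t^{-\Lambda(z^0)+o(1)}$.

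By compactness of the charts, the limit in (A.3) exists and equals the infimum, over charts and points, of $\Lambda(z^0)+\sum_ix_iK^i(\varphi(z^0))$. The same substitution applied to the volume in Definition 2 gives

$$\lambda_S(\theta\mid\alpha)=\min\{\Lambda(z^0):\varphi(z^0)=\theta\}, \tag{A.4}$$

where the minimum runs over all charts. Indeed, the preimage of a small ball around $\theta$ contains a box around each such $z^0$ and is covered by finitely many small boxes of this kind. This proves (A.3). ∎

We record two consequences. Formula (A.4) involves finitely many linear programs, so $\min_\theta\lambda_\Theta(\theta\mid a)>0$. Also, (A.2) with $\eta=1/2$ and $J_\omega(\Theta)\le d/2$ give, eventually along any sequence with a profile,

$$\mu_n\Big(\sum_in_iK^i>M\Big)\le t^de^{-M/2}\quad\text{for all }M. \tag{A.5}$$

**Lemma A.1 (Ties).** *Let $I_\omega:=\lambda_\Theta(\cdot\mid\alpha)+\sum_ix_iK^i$. The continuity in Assumption 2 holds if $I_\omega$ has the same infimum on $\{r(a,\cdot)=0\}$ as on $U(a)$. This is true for all $a$ and $\omega$ after almost every perturbation of utility by action-specific constants.*

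*Proof.* Let $h:=\bar u(a,\cdot)-\max_{b\ne a}\bar u(b,\cdot)$. Definition 2 gives

$$\inf_{h\ge g}I_\omega\le J_\omega(U_g(a))\le\inf_{h>g}I_\omega.$$

As $g\uparrow0$, the left side tends to $\inf_{h\ge0}I_\omega$, by compactness and lower semicontinuity. As $g\downarrow0$, the right side tends to $\inf_{h>0}I_\omega$. The middle term is monotone in $g$, so the first claim follows.

By (A.4), $\Theta$ is a finite union of sets $E$ on which both the function $\lambda_\Theta(\theta\mid\cdot)$ and the set $\{i:K^i(\theta)=0\}$ are constant. Every $I_\omega$ is continuous on each $E$. The two infima therefore agree if $\sup_{E\cap B}h\ne0$ for every $E$ and every rational ball $B$. Each of these countably many conditions fails only on a null set of perturbations. ∎

For $g>0$, the sets $U_{-g}(i)$ cover $\Theta$, and those with $i\ne a$ cover $\Theta\setminus U(a)$. So, for the profiles in Assumption 2,

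$$J_\omega(\Theta)=\min_iJ_\omega(U(i)),\qquad J_\omega(\Theta\setminus U(a))=\min_{b\ne a}J_\omega(U(b)). \tag{A.6}$$

### A.2 Two Comparisons

**Lemma A.2 (Testing).** *If $T\ge2$, $g\in(0,1]$, and $\pi$ is optimal at a belief $\mu$, then*

$$\int_{\bigcup_iU_g(i)}R(\pi,\theta)\,d\mu\le Cg^{-2}\log T,$$

*where $C$ depends only on $|A|$.*

*Proof.* Let $\pi'$ play each action $L=\lceil8g^{-2}\log T\rceil$ times. If one sample mean exceeds all the others by more than $g/2$, it plays that action forever. Otherwise it discards the sample and starts $\pi$.

By Hoeffding's inequality, all sample means have error less than $g/4$, except with probability $2|A|/T$. When they do, $\pi'$ commits only to an optimal action, and it does commit if $\theta\in\bigcup_iU_g(i)$. Hence

$$R(\pi',\theta)\le|A|(L+2)+\mathbf 1\{\theta\notin\textstyle\bigcup_iU_g(i)\}R(\pi,\theta).$$

Integrate and use the optimality of $\pi$. ∎

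**Lemma A.3 (Waiting).** *Let $\tau$ be a stopping time for the outcomes of repeated plays of $a$. No optimal policy at $\mu$ starts with $b$ if*

$$\int r(a,\theta)\,\mathbb E_\theta[\min\{\tau,T\}]\,d\mu<\int r(b,\theta)\,\mathbb P_\theta(\tau=\infty)\,d\mu.$$

*In particular, the agent plays $a$ if $T\mu(r(a,\cdot)>0)<g\mu(U_g(a))$ for some $g>0$.*

*Proof.* Suppose $\pi$ starts with $b$, so that $R(\pi,\theta)\ge r(b,\theta)$. Let $\pi'$ play $a$ until $\tau$, discard those observations, and start $\pi$. Then

$$R(\pi',\theta)-R(\pi,\theta)\le r(a,\theta)\mathbb E_\theta[\min\{\tau,T\}]-\mathbb P_\theta(\tau=\infty)R(\pi,\theta),$$

which has negative integral. For the last claim take $\tau=\infty$. ∎

### A.3 Proof of Theorem 2

Let $H:=\lceil T\log T\rceil$ and $t:=T+H$. Dates after $H$ contribute at most $1/T$ to $f_T(a)$. Up to date $H$, all counts, including the record, are at most $t$.

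*Part 1.* Fix $\zeta$ with $\max\{\Gamma(a),0\}<\zeta<1$. Let $g:=1/\log T$ and

$$G_n:=\Big\{\theta\in\bigcup_{b\ne a}U_g(b):\ \sum_in_iK^i(\theta)\le\log^2T\Big\}.$$

Call $n$ *good* if $\mu_n(G_n)\ge T^{-\zeta}$.

Almost surely, for all large $T$, every $n$ with $\max_in_i\le t$ and $n_a\ge T/\log T$ is good. If not, some sequence of exceptions has a profile $\omega$, and $\alpha_a=1$. By (A.6) and Assumption 2, there are $b\ne a$ and $g_0>0$ with $J_\omega(U_{g_0}(b))-J_\omega(\Theta)<\zeta$. Theorem 1 and (A.5) then make the sequence eventually good, a contradiction.

Divide play into epochs. Let $M:=\lceil\log^4T\rceil$. An epoch that starts at counts $n$ ends once some action $i$ has been played $k_i+1$ times in it, where $k_i:=\lfloor n_i/M\rfloor$. Each epoch multiplies some $n_i+1$ by at least $1+1/M$, so at most $CM\log T$ epochs start by date $H$. For large $T$, each lasts at most $T/2$ periods, and $\beta^{T/2}\ge1/2$.

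Condition on the history at the start of an epoch with good counts, and let $X$ be the number of plays of $a$ in the epoch. It is a function of the next $k_i$ outcomes of each action $i$.

Fix $\theta\in G_n$. Under $\theta_*$, the log-likelihood ratio of these outcomes has mean $\sum_ik_iK^i(\theta)\le\log^{-2}T$. By (A.1), the squared ranges of its independent terms sum to at most $C\log^{-2}T$. By Hoeffding's inequality, for large $T$ it exceeds $\log2$ with probability at most $1/T$. Hence

$$\mathbb E_{\theta_*}X\le1+2\,\mathbb E_\theta X\le1+4R(\pi,\theta)/g,$$

where $\pi$ is the continuation policy. Averaging over $G_n$ and applying Lemma A.2 gives $\mathbb E_{\theta_*}X\le CT^\zeta\log^4T$.

Good epochs thus contain at most $T^{\zeta+o(1)}$ plays of $a$ in expectation. Epochs that start with $n_a<T/\log T$ contain $O(T/\log T)$ plays of $a$ in total. The probability that any other epoch starts by date $H$ tends to zero. None of these bounds depends on the record or the policy, so $f_T(a)\to0$ uniformly.

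*Part 2.* By (A.6) and Assumption 2, there are $g>0$ and $\omega$ with $\alpha_a=1$ such that

$$J_\omega(\Theta\setminus U(a))-J_\omega(U_g(a))>1.$$

Take the record $n_i=\lfloor x_i\log T\rfloor$ if $x_i<\infty$, and $n_i=\lfloor\max\{T^{\alpha_i},\log^2T\}\rfloor$ otherwise. These counts have profile $\omega$ at scale $t$, and they still do after up to $H$ further plays of $a$.

By Theorem 1, almost surely for all large $T$, each of the corresponding posteriors satisfies $T\mu(\Theta\setminus U(a))<g\mu(U_g(a))$. By Lemma A.3, the agent plays $a$ at the first $H$ dates. ∎

### A.4 Proof of Theorem 3, Parts 1 and 2

Almost surely, the agent obeys two rules at all late dates.

- **(a)** On any given compact interval where $\gamma_i>0$, she plays $i$ whenever $n_j(t)/\log t$ lies in the interval. Where $\gamma_i<0$, she plays $j$.
- **(b)** For some finite $M$, she plays $b$ whenever both counts exceed $M\log t$.

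A sequence of violations of (a) would have a subsequence with a profile, contradicting Theorem 1, Assumption 2, and Lemma A.3. If (b) failed for every $M$, some sequence of plays of $a$ would have a profile with $x_a=x_b=\infty$. At such a profile, $\Theta\setminus U_g(b)$ has infinite cost for small $g>0$, which again contradicts Lemma A.3.

Suppose $n_b(t)>M\log t$ at a late date. If she plays $b$, the inequality persists. If she plays $a$, then $n_a(t)\le M\log t$ by (b), so $n_b(t)\ge t-M\log t$ and it again persists. From then on she plays $a$ only when $n_a(t)\le M\log t$. Hence either $n_a(t)$ or $n_b(t)$ is $O(\log t)$.

Let $x_t:=n_j(t)/\log t$ be bounded. At late dates it rises exactly when $j$ is played, and its steps tend to zero, so its limit points form an interval. The function $\gamma_i$ is continuous, because each $x\mapsto J^i_x(S)$ is Lipschitz or identically infinite.

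If the interval is nondegenerate, $x_t$ crosses each interior subinterval infinitely often in both directions. By (a), $\gamma_i$ then vanishes on the whole interval.

If instead $x_t\to x$, then $\gamma_i(x)<0$ would force $j$ at all late dates, which is impossible. If $\gamma_i(x)>0$, then $j$ is played finitely often, so $x=0$. This proves part 1. Part 2 follows because $\Gamma(a)<0$ rules out $i=a$. ∎

### A.5 Proofs of Theorem 3(3), Theorem 4(2), and Proposition 1

Write $D:=U(b)$ and $n(m):=(m,\lfloor x\log(m+1)\rfloor)$, where the first entry counts $a$. In each case we find $x\ge0$, a set $V\subseteq U_g(a)$ with $g>0$, subsets $V^m\subseteq V$, and constants $w_m$ with two properties.

- **(B1)** For every relevant $\beta$, the agent plays $a$ at any belief with $w_m\mu(D)<\mu(V^m)$.
- **(B2)** $X:=\sup_{m\ge0}w_m\mu_{n(m)}(D)/\mu_{n(m)}(V^m)$ is almost surely finite.

*The two properties give a trap.* Choose $M$ with $\mathbb P(X<M)\ge1-\epsilon$. The closures of $V$ and $D$ are disjoint. Multiply the prior by a smooth positive function that is at least $M$ on $V$ and at most $1$ on $D$, and renormalize. On $\{X<M\}$, the agent with this prior plays $a$ whenever her counts equal some $n(m)$. By induction, $n_b\le x\log(n_a+1)$ at all dates.

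*Theorem 3(3).* By Assumption 2, there are $x$ and $g>0$ with $J_x(D)>J_x(U_g(a))$. Take $V^m=V=U_g(a)$ and $w_m=T/g$. Lemma A.3 gives (B1), and Theorem 1 gives (B2).

*Theorem 4(2).* Choose $x$, $g\in(0,1)$, and $s>1$ such that $V:=V_g$ satisfies $J_x(D)-J_x(V)>s$. Let

$$V^m:=\{\theta\in V:\|q(\theta)-p\|\ge\rho_m\},\qquad\rho_m:=\rho_0(m+1)^{-s/2},$$

with $\rho_0$ small enough that $V^0$ has positive measure.

The distance between $q(V^m)$ and $q(D)$ is at least $\delta:=g\rho_m/2$. For $\theta'\in D$ with $\|q(\theta')-p\|\le\rho_m/2$, this is the triangle inequality. For the other $\theta'\in D$, it follows from the definition of $V_g$.

Let $\hat p_k$ be the empirical distribution of $k$ new outcomes of $a$. Let $\tau$ be the first $k\ge8/\delta^2$ at which $\hat p_k$ is farther than $\delta/2$ from $q(V^m)$.

For $\theta\in V^m$, the maximal inequality for the reverse martingale $\hat p_k$, together with $\mathbb E_\theta\|\hat p_k-q(\theta)\|^2\le1/k$, gives $\mathbb P_\theta(\tau=\infty)\ge1/2$. For $\theta\in D$ and $k\ge8/\delta^2$, the event $\tau>k$ requires $\|\hat p_k-q(\theta)\|\ge\delta/2$. Summing Hoeffding's inequality over $k$ gives $\mathbb E_\theta\tau\le C\delta^{-2}$. Lemma A.3 now yields (B1) for every $\beta$, with $w_m=C(m+1)^s$.

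For (B2), note that $m^sK^a$ is bounded on $V\setminus V^m$. By (A.2), and by (A.3) at scale $m^s$,

$$Z_{n(m)}(V\setminus V^m)\le m^{-sJ_{x/s}(V)+o(1)}.$$

Moreover,

$$sJ_{x/s}(V)=\min_{\theta\in\Theta^*(a)}\{s\lambda_V(\theta\mid a)+xK^b(\theta)\}>J_x(V),$$

because learning coefficients are bounded away from zero. Hence $Z_{n(m)}(V^m)=m^{-J_x(V)+o(1)}$. The $m$-th term in (B2) is therefore $m^{s-J_x(D)+J_x(V)+o(1)}$, which tends to zero.

*Proposition 1.* Let $\theta_1\in\overline V$ attain $J_x(V)$. Intersecting $V$ with a ball around $\theta_1$ does not change $J_x(V)$, so both constructions work with the smaller set.

Since $b$ is revealing and $a$ is strictly better at $\theta_1$, no $\theta\in\overline D$ has $Q^b_\theta=Q^b_{\theta_1}$. For a small ball there is thus $c>0$ such that $D_{KL}(Q^b_{\theta_1}\|Q^b_\theta)$ is at least $3c$ on $D$ and at most $c$ on $V$.

Choose $M$ with $\mathbb P(X<M)\ge1/2$. For large $N$, fix a string of $N$ outcomes of $b$ whose empirical distribution is close to $Q^b_{\theta_1}$. Its likelihood anywhere on $V$ is at least $e^{cN}\ge M$ times its likelihood anywhere on $D$.

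With positive probability the outcomes of $b$ begin with this string, and the remaining outcomes are independent of that event. The string plays the role of the change of prior above. Conditional on it, with probability at least $1/2$, we have $n_b\le N+x\log(n_a+1)$ at all dates. ∎

### A.6 Proof of Theorem 4, Parts 1 and 3

The next lemma transfers an average bound from a set $W$ to all parameters that look like points of $W$ under $a$.

**Lemma A.4.** *Let $W\subseteq\Theta$ be nonempty, relatively open, and subanalytic. There are $c,C>0$ such that, for every Borel $\psi$ with values in $[0,1]$ and all small $\eta>0$,*

$$\int_{q^{-1}(q(W))}\psi(q(\theta))\,d\theta\le C\eta^c+C\eta^{-2d}\int_W\psi(q(\theta))\,d\theta.$$

*Proof.* Let $k\ge1$ be the maximal rank of $Dq$, and let $\sigma(\theta)$ be its $k$-th largest singular value. Then $\sigma>0$ off a null analytic set, and $q(\Theta)$ is subanalytic of dimension $k$. Define

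$$W_\eta:=\{\theta:B(\theta,\eta)\subseteq W,\ \sigma(\theta)\ge\eta\},\qquad G_\eta:=\{\theta\in\Theta:\sigma(\theta)\ge\eta,\ q(\theta)\in q(W_\eta)\}.$$

Suppose $\sigma(\theta)\ge\eta$, and let $\Pi$ be the projection onto the range of $Dq(\theta)$. Second derivatives of $q$ are bounded, so the implicit function theorem applies to $\Pi q$ on $B(\theta,c\eta)$. There, each fiber of $\Pi q$ lies in a uniformly Lipschitz graph over $\ker Dq(\theta)$.

Since $Dq$ and $D(\Pi q)$ have the same kernel on this ball, $q$ is constant along the graph through $\theta$. So every fiber of $q$ has $\mathcal H^{d-k}$-measure at most $C\eta^{d-k}$ in the ball, and the fiber through $\theta$ has measure at least $c\eta^{d-k}$.

Cover $G_\eta$ by $C\eta^{-d}$ such balls. The $k$-dimensional Jacobian of $q$ is bounded, and it is at least $\eta^k$ on $G_\eta$. The coarea formula (Federer, 1969, 3.2.22) gives

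$$\int_{G_\eta}\psi\circ q\le C\eta^{-2k}\int_{q(W_\eta)}\psi\,d\mathcal H^k\le C\eta^{-d-k}\int_W\psi\circ q.$$

Finally, $W':=\bigcup_\eta W_\eta$ is dense in $W$. By (F1), the set $q(W)\setminus q(W')\subseteq\overline{q(W')}\setminus q(W')$ has dimension less than $k$, so its preimage is null. The subanalytic family $q^{-1}(q(W))\setminus G_\eta$ therefore decreases to a null set as $\eta\downarrow0$. By (F3), its volume is $O(\eta^c)$. ∎

*Proof of part 1.* Choose $\zeta\in(0,1)$ and a small $g>0$ such that $\theta_*\in W:=U_g(b)$ and

$$J_x(U(b))-J_x(S_g)<\zeta\quad\text{for all }x\ge0.$$

Set

$$m:=\lceil e^{\sqrt{\log T}}\rceil,\qquad L:=\lceil(\log T)^{3/4}\rceil,\qquad k:=\lceil m^{(1+\zeta)/2}\rceil.$$

Call a quantity *negligible* if it is smaller than every power of $m$. Both $e^{-cL}$ and $T^{-c}$ are negligible, while $m^C$ and $e^{CL}$ are $T^{o(1)}$.

For a policy $\pi$, let $\tau_j$ be the number of plays of $a$ before the $j$-th play of $b$.

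**Claim.** *Almost surely, for all large $T$, whenever $m\le n_a\le2m$ and $n_b<\log^2T$, every optimal policy at $\mu_n$ has $\mathbb P_{\theta_*}(\tau_1\ge k)\le\log^{-3}T$.*

We first deduce part 1. Once $n_a$ reaches $m$, at most $\log^2T+1$ runs of $a$ occur before $n_b$ reaches $\log^2T$. By the claim, with probability tending to one they are all shorter than $k$, so $n_a$ stays below $2m$.

As in rule (b) of Appendix A.4, with probability tending to one she plays $b$ at all dates up to $\lceil T\log T\rceil$ at which $n_a\ge m$ and $n_b\ge\log^2T$. Hence $f_T(a)\le2m/T+o(1)\to0$.

To prove the claim, take a sequence of violations $(T,n,\pi)$ along which $n_b/\log m\to x\in[0,\infty]$, and write $\mu:=\mu_n$. At scale $2m$ the counts have a profile with $\alpha_a=1$, $\alpha_b=0$, and $x_b=x$.

If $x<\infty$, use Assumption 2 to choose $g'\in(0,g]$ such that $D':=U_{g'}(b)$ satisfies $J_x(D')-J_x(S_g)<\zeta$. If $x=\infty$, take $g'=g$. Let $N:=\{K^a\le m^{-1}\log^2T\}$. By Theorem 1 and (A.5), eventually

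$$\mu(D')\ge m^{-d},\qquad \mu(\Theta\setminus N)\le T^{-2}.$$

*Step 1: Moving experiments forward.* Let $\nu$ be the first $j\ge L$ at which the average payoff of the next $j$ outcomes of $b$ is at most $\bar u(a,\theta_*)+g'/2$. On $N$, the payoff of $a$ is eventually within $g'/4$ of $\bar u(a,\theta_*)$. Hoeffding's inequality gives

$$\mathbb P_\theta(\nu=\infty)\ge\tfrac12\ \text{ on }N\cap D',\qquad \mathbb E_\theta[\nu-L]\le Ce^{-cL}\ \text{ on }N\cap U(a).$$

Let $\pi'$ play $b$ for $\nu$ periods and then follow $\pi$, using the stored outcomes in place of the first $\nu$ plays of $b$. Run both policies on the same outcome sequences.

No play of $a$ occurs earlier under $\pi'$, and none occurs at all if $\nu=\infty$. So $\pi'$ is weakly better wherever $b$ is optimal. Since $\nu$ and $\tau_1$ are independent given $\theta$, and $\beta^k\ge1/2$, it gains at least $\frac14g'k\,\mathbb P_\theta(\tau_1\ge k)$ on $N\cap D'$.

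For $j\le\nu$, the $j$-th play of $b$ moves from date $j+\tau_j$ to date $j$, and later plays of $b$ do not move. So on $U(a)$ the policy $\pi'$ loses at most

$$\min\{T,\ Lh(\theta)+\mathbb E_\theta[\nu-L]\},\qquad h(\theta):=\mathbb E_\theta[1-\beta^{\tau_L}].$$

Optimality of $\pi$ gives

$$\frac{g'k}4\int_{N\cap D'}\mathbb P_\theta(\tau_1\ge k)\,d\mu\le L\int_{U(a)}h\,d\mu+Ce^{-cL}+T^{-1}. \tag{A.7}$$

*Step 2: Outside $S_g$, these experiments would have been run anyway.* Suppose $x<\infty$. We show that $\int_{\Theta\setminus S_g}h\,d\mu$ is negligible.

Under $\pi$, each of the first $\tau_L$ plays of $a$ is preceded by fewer than $L$ plays of $b$. Hence $R(\pi,\theta)\ge g\beta^LT\,h(\theta)$ on $W$, and Lemma A.2 gives $\int_Wh\,d\mu\le T^{-1+o(1)}$.

Let $\bar h(q)$ be the expectation of $1-\beta^{\tau_L}$ when $a$ has outcome law $q$ and $b$ has outcome law $P^b$. Since $\tau_L$ depends on fewer than $L$ outcomes of $b$, the values $h(\theta)$ and $\bar h(q(\theta))$ agree within a factor $e^{CL}$.

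Let $\mathcal L(q)$ be the likelihood of the past outcomes of $a$, divided by its maximum over $q(\Theta)$. The density of $\mu$ agrees with $\mathcal L(q(\theta))$ within a uniform factor $m^C$. This follows from $n_b=O(\log m)$, (A.2), and (A.3).

Put $\psi:=\bar h\mathcal L$. Then $h\,d\mu$ and $\psi(q(\theta))\,d\theta$ agree within a factor $T^{o(1)}$. Apply Lemma A.4 with $\eta=T^{-1/(4d)}$. Since $\Theta\setminus S_g=q^{-1}(q(W))$, it gives $\int_{\Theta\setminus S_g}h\,d\mu\le T^{-c}$.

*Step 3: Returning to the true parameter.* If $x=\infty$, then $\mu(U(a))$ is negligible by Theorem 1. If $x<\infty$, Step 2 bounds the right side of (A.7) by $L\mu(S_g)$ plus a negligible term. By Theorem 1, in both cases the right side is eventually at most $m^\zeta\mu(N\cap D')$.

Hence some $\theta\in N$ has $\mathbb P_\theta(\tau_1\ge k)\le Cm^\zeta/k$. This event depends on at most $k$ outcomes of $a$, so Pinsker's inequality gives

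$$\mathbb P_{\theta_*}(\tau_1\ge k)\le\frac{Cm^\zeta}k+\sqrt{\frac{k\log^2T}m}=o(\log^{-3}T).$$

This contradicts the choice of the sequence and proves the claim. ∎

*Proof of part 3.* Suppose $g^+>0$. For small $g$, the set $U_g(b)$ contains a convex neighborhood of a point of $\overline{\Theta^+}\cap\Theta^*(a)$. So $q(U_g(b))$ contains an interval $[p,p+\delta]$, and $J_x(S_g\cap\Theta^+)=\infty$. The same argument applies to $\Theta^-$. Since $\{q=p\}$ is null, $J_x(S_g)\ge J_x(S)$ for small $g$ and all $x$.

Suppose $g^+<0$. By compactness, there is $\delta>0$ such that $\{p<q\le p+2\delta\}\subseteq U_g(a)$ for small $g$. Then $q(U(b))$ avoids $(p,p+2\delta]$, so $\{p<q\le p+\delta\}\subseteq V_g$ for small $g\le1/2$. The same argument applies to $\Theta^-$. Hence $J_x(V_g)\le J_x(S)$ for small $g$ and all $x$.

Together, these give

$$\overline\Gamma\le\sup_{x\ge0}\{J_x(U(b))-J_x(S)\}\le\underline\Gamma\le\overline\Gamma.\qquad∎$$
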